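# The Minimax Condition Number for Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work needed to sample a Gaussian with Hamiltonian Monte Carlo is measured by a condition number $\kappa$, due to Langmore et al. They found the limit of $\kappa$ after preconditioning with the covariance of $S$ burn-in samples in dimension $N$. We ask how small $\kappa$ can be made by any use of the same samples. When $S/N\to\omega>1$, we find the exact minimax value of $\kappa/N^{1/4}$. It is the value of an explicit convex variational problem, and it is reached by rescaling the columns of a triangular factor of the sample covariance. The sample covariance itself is never optimal. Its condition number grows like $(\omega-1)^{-1}$ as $\omega\downarrow1$, whereas the optimum grows like $(\omega-1)^{-1/4}$. For large $\omega$, its relative loss is asymptotic to $\omega^{-3/2}/6$.

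**Keywords:** Hamiltonian Monte Carlo, Condition Number, Preconditioning, Minimax Estimation, Random Matrices.

## 1. Introduction

Hamiltonian Monte Carlo (HMC) is usually run after a linear change of variables, learned from burn-in samples. For Gaussian targets, Langmore, Dikovsky, Geraedts, Norgaard and von Behren [13] measure the remaining work by a condition number $\kappa$. They show that preconditioning with the sample covariance gives $\kappa$ an inverse Wishart law, whatever the target, and they choose the burn-in length from this law. This leaves open how much of that cost is forced by the limited data, and how much comes from the choice of estimator.

Our main result separates the two. We compute the smallest limit of $\kappa/N^{1/4}$ that any function of the samples can guarantee for all covariances (theorem 3.1). The rules that approach it also have a law independent of the target. They therefore improve on the sample covariance for *every* target, at the cost of one diagonal scaling. The main step is to determine which diagonal matrices lie below $R^TR$, where $R$ is the triangular factor of a Wishart matrix. For multiples of the identity, this is the smallest eigenvalue problem solved by Silverstein [17].

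As in the burn-in analysis of [13], the samples are independent and Gaussian, and the preconditioner is built from the samples alone. Methods that also use gradients, such as [16], are outside our lower bound.

Reweighted triangular factors go back to James and Stein [11], who used them for Stein's loss. The reduction of a minimax problem to such rules is the Hunt–Stein–Kiefer argument [12]. The James–Stein weights are not of optimal order for $\kappa$ (section 5.1). The closest exact result we know is that of Donoho and Ghorbani [4], who optimize the spectral condition number over orthogonally equivariant rules for spiked covariances. Here both the covariance and the rule are arbitrary. Recent analyses of learned preconditioners [9, 10] allow non-Gaussian targets and MCMC samples. They bound the cost of making an empirical estimate accurate, and do not seek the best estimate.

Section 2 fixes notation and section 3 states the main results. Section 4 gives the random matrix statements behind them. Section 5 draws consequences for preconditioning, including the case $S=N$. The longer proofs are in section 6.

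## 2. Preconditioning from Burn-In Samples

For a Gaussian with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2$, the condition number of [13] is
$$\kappa=\Big(\sum_{n=1}^N(\sigma_1/\sigma_n)^4\Big)^{1/4}\ \ge\ N^{1/4}.$$

Let $X^1,\dots,X^S$ be i.i.d. $\mathcal N(0,C)$, with $S\ge N$. A *rule* is a measurable, possibly randomized, map from the samples to a symmetric positive definite (SPD) matrix $\hat C$. Write $C=UU^T$. Preconditioning with a factor of $\hat C$ replaces the numbers $\sigma_n^{-2}$ by the eigenvalues of $M=U^{-1}\hat CU^{-T}$. After preconditioning, therefore,
$$\kappa^4=\frac{\operatorname{tr}M^2}{\lambda_{\min}(M)^2}.\tag{2.1}$$

Take $U$ upper triangular with positive diagonal, and factor $\sum_sX^s(X^s)^T=\hat U\hat U^T$ in the same way. This is the Cholesky factorization with the coordinates reversed. By Bartlett's decomposition, $\hat U=UR$, where $R$ is upper triangular with independent entries
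$$R_{kk}^2\sim\chi^2_{S-N+k},\qquad R_{jk}\sim\mathcal N(0,1)\quad(j<k).$$

A *triangular rule* is $\hat C=\hat UA\hat U^T$, for a fixed SPD matrix $A$. It has $M=RAR^T$, so the law of its condition number $\kappa_A$ does not depend on $C$. The sample covariance corresponds to $A=I$. Proposition 4.1 of [13] shows that, as $S/N\to\omega>1$,
$$\frac{\kappa_I}{N^{1/4}}\to K_0(\omega):=\frac{(1+\omega^{-1})^{1/4}}{1-\omega^{-1/2}}.\tag{2.2}$$

## 3. $\kappa$ and the Best Use of a Burn-In

The sampling rate in [13] is proportional to $1/\kappa$. We therefore define the *minimax condition number* by
$$\frac1{\kappa_*(N,S)}:=\sup_{\hat C}\ \inf_C\ \mathbb E\Big\{\frac1\kappa\Big\}.$$

### 3.1. A variational problem

Fix $\omega>1$. For $t\in[0,1]$, put
$$\varepsilon:=\omega-1,\qquad\tau(t):=\varepsilon+t,\qquad\rho(t):=\varepsilon+2t.$$
A *profile* is a Lipschitz function $\eta:[0,1]\to(0,1]$ with $\eta(1)=1$ and $\operatorname{ess\,inf}\eta'>0$. Define
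$$b_\eta(t):=\varepsilon\eta(0)+2\int_0^t\eta(s)\,ds-\frac{\eta(t)^2}{\eta'(t)}.\tag{3.1}$$
Call $\eta$ *admissible* if $\operatorname{ess\,inf}b_\eta>0$. Finally, let
$$Q(w):=\int_0^1\rho^2w^2\,dt+\int_0^1\!\!\int_0^1\rho(s\wedge t)\,w(s)w(t)\,ds\,dt,$$
$$K(\omega):=\inf_{\eta\text{ admissible}}Q(1/b_\eta)^{1/4}.\tag{3.2}$$

The double integral equals $\varepsilon(\int_0^1w)^2+2\int_0^1(\int_t^1w)^2dt$. So $Q$ is a positive quadratic form, and it is monotone on nonnegative functions. The map $\eta\mapsto b_\eta$ is concave. Hence minimizing $Q(1/b_\eta)$ is a convex problem.

The linear profile $\eta_0(t):=1-(1-t)/\sqrt\omega$ has $b_{\eta_0}\equiv(\sqrt\omega-1)^2$. Since $Q(1)=\omega^2+\omega$, its value in (3.2) is exactly $K_0(\omega)$.

### 3.2. The minimax limit

Let $I_k:=((k-1)/N,k/N]$. Let $B_\eta$ be the diagonal matrix whose $k$th entry is the average of $b_\eta$ over $I_k$.

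**Theorem 3.1.** *Let $N\to\infty$ with $S/N\to\omega\in(1,\infty)$.*

*(i) For admissible $\eta$, the rule $\hat C=\hat UB_\eta^{-1}\hat U^T$ satisfies, uniformly in $C$,*
$$\kappa/N^{1/4}\le Q(1/b_\eta)^{1/4}+o_P(1).$$

*(ii) For every $x<K(\omega)$,*
$$\sup_{\hat C}\ \inf_C\ \mathbb P\{\kappa\le xN^{1/4}\}\to0.$$

*Moreover, $\kappa_*(N,S)/N^{1/4}\to K(\omega)$.*

We have no closed form for $K$. The next theorem compares it with (2.2).

**Theorem 3.2.**

*(i) $K(\omega)<K_0(\omega)$ for every $\omega>1$.*

*(ii) The function $(\omega-1)^{1/4}\omega^{-1/2}K(\omega)$ is nonincreasing, and has a finite positive limit $c_*$ as $\omega\downarrow1$. Thus*
$$K(\omega)\sim c_*(\omega-1)^{-1/4},\qquad\text{whereas}\qquad K_0(\omega)\sim2^{5/4}(\omega-1)^{-1}.$$

*(iii) As $\omega\to\infty$,*
$$K(\omega)/K_0(\omega)=1-\tfrac16\,\omega^{-3/2}+O(\omega^{-2}).$$

## 4. $\kappa$ for Large Reweighted Wishart Matrices

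We first reduce to triangular rules, by the classical invariance argument [12, 3].

**Lemma 4.1.** *For measurable $\phi$ with values in $[0,1]$,*
$$\sup_{\hat C}\inf_C\mathbb E\,\phi(\kappa)=\sup_A\mathbb E\,\phi(\kappa_A).$$

*Proof.* Only "$\le$" needs proof. The group of upper triangular matrices with positive diagonal is solvable, hence amenable. So it has Reiter's property [3]: for each compact set $\mathcal K$ and $\delta>0$, there is a random group element $U$ such that $Ur$ is within $\delta$ of $U$ in total variation, for all $r\in\mathcal K$.

Choose $\mathcal K$ with $\mathbb P\{R\notin\mathcal K\}\le\delta$, and use $C=UU^T$ as a prior. Then $(\hat U,R)=(UR,R)$ is within $2\delta$ of the independent pair $(U,R)$.

The data matrix is $\hat UO$, where $O$ has orthonormal rows and is independent of $(U,R)$. For any rule, $A:=\hat U^{-1}\hat C\hat U^{-T}$ is thus a function of $\hat U$ and independent randomness, and $M=RAR^T$. The prior average of $\mathbb E\,\phi(\kappa)$ is therefore at most $\sup_A\mathbb E\,\phi(\kappa_A)+2\delta$. ∎

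Put $\tilde R:=R/\sqrt N$. Since $\kappa$ is scale invariant, we may take $M=\tilde RA\tilde R^T$. With $B=A^{-1}$,
$$M\succeq I\iff\tilde R^T\tilde R\succeq B.\tag{4.1}$$
The next two results control the denominator and numerator of (2.1). In both, $S/N\to\omega>1$, and $N$ may run along a subsequence.

**Proposition 4.1.**

*(i) For every profile $\eta$ and $\delta>0$, we have $\mathbb P\{\tilde R^T\tilde R\succeq B_\eta-\delta I\}\to1$.*

*(ii) Let $B=B_N$ be deterministic symmetric matrices of bounded norm, with $\liminf\mathbb P\{\tilde R^T\tilde R\succeq B\}>0$. For every $\delta>0$ and all large $N$, there is a profile $\eta$, depending on $N$, such that $b_\eta\ge B_{kk}-\delta$ a.e. on $I_k$, for every $k$.*

**Lemma 4.2.** *Let $A=A_N$ be deterministic SPD matrices of bounded norm, and let $w_N:=A_{kk}$ on $I_k$. Then*
$$N^{-1}\operatorname{tr}(\tilde RA\tilde R^T)^2\ge Q(w_N)+o_P(1),$$
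*with equality if $A$ is diagonal.*

## 5. Consequences for Preconditioning HMC

### 5.1. Explicit weights

For $\alpha>1$, the profile $\eta=(\tau/\omega)^\alpha$ is admissible, with
$$b_\eta=\frac{\alpha-1}{(\alpha+1)\,\omega^\alpha}\Big(\varepsilon^{\alpha+1}+\frac{\tau^{\alpha+1}}\alpha\Big).$$
Up to scale and discretization, the resulting rule divides column $k$ of $\hat U$ by the square root of $\alpha(S-N)^{\alpha+1}+(S-N+k)^{\alpha+1}$.

| $\omega$ | Sample covariance, $K_0$ | $\alpha$ | Reweighted, $Q(1/b_\eta)^{1/4}$ |
|---|---|---|---|
| 1.1 | 25.3 | 3/2 | 9.1 |
| 2 | 3.78 | 2 | 3.21 |
| 4 | 2.11 | 5/2 | 2.04 |

The lower bound (6.6) below evaluates to about $1.98$ at $\omega=4$. So at the oversampling ratio of the worked example in [13], no rule can guarantee a gain of much more than 6%. These decimals come from numerical quadrature, and no proof uses them.

The James–Stein weights correspond to $B_{kk}=\rho(k/N)+o(1)$. They have $B\succeq(\varepsilon-o(1))I$, which gives $\lambda_{\min}(M)\le(\sqrt\omega-1)^2/\varepsilon+o_P(1)$. Since $Q(1/\rho)\ge1$, they leave $\kappa/N^{1/4}\ge2(\omega-1)^{-1/2}-o_P(1)$.

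### 5.2. Barely enough samples

The exponent $1/4$ persists at finite $N$, down to $S=N$.

**Proposition 5.1.** *For all $S\ge N$, up to universal constants,*
$$\kappa_*(N,S)\asymp\Big(\frac{NS}{S-N+1}\Big)^{1/4}.$$
*The triangular rule with $A=\operatorname{Diag}\big((S-N+k)^{-5/3}\big)$ attains this order.*

At $S=N$ this is $N^{1/2}$. The sample covariance gives order $N^{5/4}$, because $\lambda_{\min}(RR^T)$ is then of order $1/N$ [5].

### 5.3. Burn-in length

In the cost model of [13], collecting $S_f$ final samples takes time $S\kappa_0+S_f\kappa$, where $\kappa_0$ is the condition number before preconditioning. Substitute the limit of theorem 3.1 and divide by $N\kappa_0$. The cost becomes $\omega+\gamma K(\omega)$, with $\gamma=S_fN^{-3/4}/\kappa_0$.

Badly conditioned targets have small $\gamma$. By theorem 3.2, the optimal cost is then $1+\Theta(\gamma^{4/5})$, compared with $1+\Theta(\gamma^{1/2})$ for the sample covariance. The first $N$ samples must be paid for in either case.

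## 6. Proof of the Minimax Results

### 6.1. A Gaussian model and discrete profiles

Put $\tau_k:=\tau(k/N)$. Let $Y$ be $\tilde R$ with its diagonal replaced by $D:=\operatorname{Diag}(\sqrt{\tau_k})$. Concentration of $\chi$ variables gives $\|Y-\tilde R\|=o_P(1)$.

By Jensen's inequality, $\mathbb E\|Y-D\|$ is at most the expected norm of a full matrix of $\mathcal N(0,1/N)$ entries, which is at most $2$. So $\|Y\|\le\sqrt\omega+3$ outside an event of exponentially small probability. It thus suffices to prove proposition 4.1(i) and lemma 4.2 for $Y$.

We record three facts. Throughout, $B$ is symmetric with bounded norm.

**Concentration.** Let $\lambda(B):=\lambda_{\min}(Y^TY-B)$. The quantity
$$(\lambda(B)+\|B\|)^{1/2}=\min_{|x|=1}\big(|Yx|^2+x^T(\|B\|I-B)x\big)^{1/2}$$
is 1-Lipschitz in $Y$ and has bounded mean. By Gaussian concentration, $\mathbb P\{|\lambda(B)-\mathbb E\lambda(B)|>\delta\}$ is exponentially small for each $\delta>0$.

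**Sign symmetry.** For a diagonal sign matrix $J$, the matrix $JYJ$ has the law of $Y$. The average of $JBJ$ over all such $J$ is the diagonal part of $B$.

**Linearization.** The matrix $H(B)$ below is invertible exactly when $\Gamma:=(Y^TY-B)^{-1}$ exists, and
$$H(B):=\begin{pmatrix}-I&Y\\Y^T&-B\end{pmatrix},\qquad H(B)^{-1}=\begin{pmatrix}Y\Gamma Y^T-I&Y\Gamma\\\Gamma Y^T&\Gamma\end{pmatrix}.\tag{6.1}$$

We also need a discrete form of (3.1). Given a profile, put $g:=\eta'/\eta^2$, and let $g_k$ be the average of $g$ over $I_k$. Then
$$\eta_k:=\eta(k/N)=\Big(1+\frac1N\sum_{j>k}g_j\Big)^{-1}.\tag{6.2}$$
Conversely, any positive $g_1,\dots,g_N$ arise from a profile: take $g$ constant on each $I_k$, and $\eta(t)=(1+\int_t^1g)^{-1}$. Define
$$\beta_k:=\tau_k\eta_k+\frac1N\sum_{i<k}(\eta_i-\tau_i\eta_i^2g_i)-\frac1{g_k}.\tag{6.3}$$
Integration by parts gives $\tau\eta+\int_0^t(\eta-\tau\eta')=\varepsilon\eta(0)+2\int_0^t\eta$. Comparing sums with integrals, for a.e. $t\in I_k$,
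$$\beta_k=b_\eta(t)+\frac1{g(t)}-\frac1{g_k}+O(1/N).\tag{6.4}$$
The constant depends only on $\omega$ and $\|g\|_\infty$.

### 6.2. Every profile gives a lower bound on $\tilde R^T\tilde R$

We use the following theorem of Bandeira, Boedihardjo and van Handel [2, section 2]. Let $X=A_0+\sum_i\xi_iA_i$, with self-adjoint $n\times n$ matrices $A_i$ and independent standard normal $\xi_i$. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, for a free semicircular family $(s_i)$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within
$$c\big(\sqrt{v\sigma}\,(\log n)^{3/4}+vt\big)$$
of the spectrum of $X_{\rm free}$. Here $c$ is universal.

*Proof of proposition 4.1(i).* We first treat the free model by completing squares on Fock space, in the spirit of Lehner [14]; see also [15].

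Let $\ell_{ij}$, $i<j$, be creation operators for orthonormal vectors. Then $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$, and the $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family. With matrix units $e_{ij}$, set
$$\mathbf L:=N^{-1/2}\sum_{i<j}e_{ij}\otimes\ell_{ij},\qquad\mathbf T:=N^{-1/2}\sum_{i<j}e_{ji}\otimes\ell_{ij},\qquad\mathbf P:=D+\mathbf L.$$
The free model of $Y$ is $\mathbf Y=\mathbf P+\mathbf T^*$. For diagonal $Z$,
$$\mathbf L^*Z\mathbf L=\operatorname{Diag}\Big(\frac1N\sum_{i<k}Z_{ii}\Big),\qquad\mathbf T^*Z\mathbf T=\operatorname{Diag}\Big(\frac1N\sum_{j>k}Z_{jj}\Big),\qquad\mathbf L^*Z\mathbf T=0.$$
In particular $\|\mathbf Y\|\le\sqrt\omega+2$.

Let $G:=\operatorname{Diag}(g_k)$ and $\Lambda:=\operatorname{Diag}(\eta_k)$. By (6.2), $\mathbf T^*G\mathbf T=\Lambda^{-1}-I$. Put $\mathbf V:=\mathbf T\Lambda\mathbf P+G^{-1}+\Lambda D\mathbf L$, and write $2\operatorname{Re}Z=Z+Z^*$. Expanding gives
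$$\begin{aligned}
(\mathbf Y-\Lambda\mathbf P)^*(\mathbf Y-\Lambda\mathbf P)&=\mathbf Y^*\mathbf Y+\mathbf P^*(\Lambda^2-2\Lambda)\mathbf P-2\operatorname{Re}(\mathbf T\Lambda\mathbf P),\\
\mathbf V^*G\mathbf V&=\mathbf P^*(\Lambda-\Lambda^2)\mathbf P+G^{-1}+\mathbf L^*D^2\Lambda^2G\mathbf L+2\operatorname{Re}(\mathbf T\Lambda\mathbf P+\Lambda D\mathbf L),\\
\mathbf P^*\Lambda\mathbf P&=D^2\Lambda+\mathbf L^*\Lambda\mathbf L+2\operatorname{Re}(\Lambda D\mathbf L).
\end{aligned}$$
Add the first two lines and substitute the third. By (6.3),
$$\mathbf Y^*\mathbf Y-\operatorname{Diag}(\beta_k)=(\mathbf Y-\Lambda\mathbf P)^*(\mathbf Y-\Lambda\mathbf P)+\mathbf V^*G\mathbf V\succeq0.\tag{6.5}$$
The average of $1/g$ over $I_k$ is at least $1/g_k$. Averaging (6.4) therefore shows $\mathbf Y^*\mathbf Y\succeq B_\eta-O(1/N)I$.

Now let $\theta\in[\delta,\|b_\eta\|_\infty+\delta]$. For large $N$, we have $\mathbf Y^*\mathbf Y-B_\eta+\theta I\succeq(\delta/2)I$. Formula (6.1) also holds for operators. So the free model of $H(B_\eta-\theta I)$ has no spectrum in $[-c',c']$, for some $c'>0$ independent of $N$ and $\theta$.

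The matrix $H(B_\eta-\theta I)$ has $\sigma\le1$ and $v^2\le2/N$. Apply the theorem of [2] with $t=\log N$, at each point of a finite $c'/4$-net of values of $\theta$. Since $H(B_\eta-\theta I)$ is 1-Lipschitz in $\theta$, with probability tending to one it is invertible on the whole interval. On that event no such $-\theta$ is an eigenvalue of $Y^TY-B_\eta$. As $\lambda(B_\eta)\ge-\|b_\eta\|_\infty$ always, we conclude $\lambda(B_\eta)>-\delta$. ∎

### 6.3. Every lower bound comes from a profile

The proof derives a Dyson equation, of the type in [7], by integration by parts as in [6]. We need only one approximate solution with the right signs, so no stability analysis is required.

*Proof of proposition 4.1(ii).* The hypothesis and concentration give $\mathbb E\lambda(B)\ge-o(1)$. The function $B\mapsto\mathbb E\lambda(B)$ is concave and invariant under $B\mapsto JBJ$. Passing to the diagonal part thus cannot decrease it.

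Put $b_k:=B_{kk}-\delta/2$ and $B':=\operatorname{Diag}(b_k)$. Then
$$\Omega:=\{\lambda(B')\ge\delta/4,\ \|Y\|\le\sqrt\omega+3\}$$
fails with exponentially small probability.

Let $\mathcal G:=(H(B')-\mathrm iN^{-1}I)^{-1}$, a complex symmetric matrix of norm at most $N$. On $\Omega$, (6.1) shows that $H(B')^{-1}$ is bounded and $\mathcal G=H(B')^{-1}+O(1/N)$. Hence $\mathbb E\|\mathcal G\|^4=O(1)$, and the entries of $\mathbb E\mathcal G$ have imaginary parts $O(1/N)$.

Write $\bar k:=N+k$. Let $h_k,x_k,g_k$ be the real parts of $\mathbb E\mathcal G_{kk}$, $\mathbb E\mathcal G_{k\bar k}$, $\mathbb E\mathcal G_{\bar k\bar k}$. On $\Omega$, the block $\Gamma$ in (6.1) lies between fixed positive multiples of $I$. So for large $N$ the $g_k$ lie in a fixed compact subset of $(0,\infty)$. Define $\eta_k$ from them by (6.2).

We have
$$\partial\mathcal G_{pq}/\partial Y_{ij}=-\mathcal G_{pi}\mathcal G_{\bar jq}-\mathcal G_{p\bar j}\mathcal G_{iq}.$$
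The Gaussian Poincaré inequality then gives $\operatorname{Var}\mathcal G_{pq}\le4N^{-1}\mathbb E\|\mathcal G\|^4=O(1/N)$. Gaussian integration by parts gives
$$\sum_{j>k}\mathbb E\{Y_{kj}\mathcal G_{\bar jq}\}=-\frac1N\sum_{j>k}\mathbb E\{\mathcal G_{\bar j\bar j}\mathcal G_{kq}+\mathcal G_{\bar jk}\mathcal G_{\bar jq}\}=-\Big(\frac1N\sum_{j>k}g_j\Big)\mathbb E\mathcal G_{kq}+O(1/N).$$
Here the first product factorizes by the variance bound, and the second has sum at most $\|\mathcal G\|^2$ in modulus. In the same way,
$$\sum_{i<k}\mathbb E\{Y_{ik}\mathcal G_{iq}\}=-\Big(\frac1N\sum_{i<k}h_i\Big)\mathbb E\mathcal G_{\bar kq}+O(1/N).$$

Take expectations of the $(k,\bar k)$, $(k,k)$ and $(\bar k,\bar k)$ entries of $H(B')\mathcal G=I+\mathrm iN^{-1}\mathcal G$. Up to $O(1/N)$, uniformly in $k$,
$$\sqrt{\tau_k}\,g_k-\frac{x_k}{\eta_k}=0,\qquad\sqrt{\tau_k}\,x_k-\frac{h_k}{\eta_k}=1,\qquad\sqrt{\tau_k}\,x_k-\Big(b_k+\frac1N\sum_{i<k}h_i\Big)g_k=1.$$
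The first two give $x_k=\sqrt{\tau_k}\,\eta_kg_k$ and $h_k=\tau_k\eta_k^2g_k-\eta_k$, with the same error. Dividing the third by $g_k$ now gives $b_k=\beta_k+O(1/N)$.

Take the profile with $g=g_k$ on $I_k$. By (6.4), it has $b_\eta=B_{kk}-\delta/2+O(1/N)$ on $I_k$. ∎

### 6.4. The minimax limit

*Proof of lemma 4.2.* The quantity of interest is $\zeta^4$, where $\zeta:=N^{-1/4}\|YA^{1/2}\|_{S^4}$ and $S^4$ denotes the Schatten norm. Now $\zeta$ is $O(1)$-Lipschitz in $Y$ and has bounded moments. So $\zeta^4=\mathbb E\zeta^4+o_P(1)$.

The expectation is convex in $A$ and invariant under $A\mapsto JAJ$. It is therefore at least its value at the diagonal part of $A$. With $Y_k$ the columns of $Y$, that value is
$$\frac1N\sum_{j,k}A_{jj}A_{kk}\,\mathbb E\langle Y_j,Y_k\rangle^2.$$
We have $\mathbb E|Y_k|^4=\rho(k/N)^2+O(1/N)$. For $j<k$, conditioning on $Y_j$ gives $\mathbb E\langle Y_j,Y_k\rangle^2=\rho(j/N)/N+O(N^{-2})$. The sum is thus $Q(w_N)+O(1/N)$. ∎

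*Proof of theorem 3.1.* For (i), $B_\eta$ is bounded below by a positive constant. Proposition 4.1(i) and (4.1) give $\lambda_{\min}(M)\ge1-o_P(1)$. The cell averages of $b_\eta$ converge to $b_\eta$ a.e., so lemma 4.2 gives $N^{-1}\operatorname{tr}M^2\to Q(1/b_\eta)$ in probability. Now use (2.1).

For (ii), by lemma 4.1 it suffices to show $\sup_A\mathbb P\{\kappa_A\le xN^{1/4}\}\to0$. Suppose this probability stays bounded below along a subsequence, for some matrices $A=A_N$. We show $x\ge K(\omega)$.

Normalize $\|A^{-1}\|=1$. Then $\lambda_{\min}(M)$ lies between the extreme eigenvalues of $\tilde R\tilde R^T$, which converge to $(\sqrt\omega\pm1)^2$. So it lies in a fixed compact subset of $(0,\infty)$, with probability tending to one.

Fix $\delta>0$, and cover this set by finitely many intervals $[y,(1+\delta)y]$. One of them carries a fixed share of the probability. After dividing $A$ by that $y$, the event
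$$M\succeq I,\qquad N^{-1}\operatorname{tr}M^2\le(1+\delta)^2x^4$$
has probability bounded below, and $B:=A^{-1}$ has bounded norm.

By (4.1) and proposition 4.1(ii), there is a profile with $b_\eta+2\delta\ge B_{kk}+\delta\ge\delta$ on each $I_k$. The matrix $A':=(B+\delta I)^{-1}$ satisfies
$$A'\preceq A,\qquad\|A'\|\le1/\delta,\qquad A'_{kk}\ge1/(B_{kk}+\delta).$$
Replacing $A$ by $A'$ can only decrease $\operatorname{tr}M^2$. Lemma 4.2 and monotonicity of $Q$ therefore give
$$Q\big(1/(b_\eta+2\delta)\big)\le(1+\delta)^2x^4+o(1).$$

To remove the shift, put $\theta:=2\delta/(\sqrt\omega-1)^2$ and $\tilde\eta:=(\eta+\theta\eta_0)/(1+\theta)$. Concavity gives $b_{\tilde\eta}\ge(b_\eta+2\delta)/(1+\theta)$. Hence $\tilde\eta$ is admissible, and $K^4\le(1+\theta)^2(1+\delta)^2x^4$. Letting $\delta\downarrow0$ proves (ii).

The limit of $\kappa_*$ follows from (i), the bound just proved for triangular rules, and lemma 4.1, because $N^{1/4}/\kappa\le1$. ∎

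### 6.5. Comparison with the sample covariance

Let $q(t):=\rho(t)^2+\int_0^1\rho(s\wedge t)\,ds$. This function is positive and increasing, and
$$\textstyle\int q=Q(1),\qquad Q(1+w)=Q(1)+2\int qw+Q(w).$$
Write $r:=\sqrt\omega$.

*Proof of theorem 3.2(i).* For small $\theta$, the profile $\eta_0+\theta(1-t)^2$ is admissible. Differentiating (3.1) at $\theta=0$ gives
$$\dot b(t)=(r-1)^2(2t-1)+2(r-1)t^2+\tfrac23t^3.$$
This is increasing and has positive integral. By Chebyshev's integral inequality, $\int q\dot b>0$. The derivative of $Q(1/b)$ is $-2(r-1)^{-6}\int q\dot b$, which is negative. ∎

*Proof of theorem 3.2(ii).* Let $\eta$ be admissible, and put $z:=(\varepsilon\eta(0)+2\int_0^t\eta)/\eta$. Positivity of $b_\eta$ says $z\eta'/\eta>1$. So $z'=2-z\eta'/\eta<1$, and $z(0)=\varepsilon$ gives $z\le\tau$. Therefore $\eta'/\eta\ge1/\tau$, and $\eta(t)\le\tau(t)/\omega$.

For $a\in(0,1)$, put $\omega_1:=1+\varepsilon/a$ and $\eta_1(t):=\eta(at)/\eta(a)$. At ratio $\omega_1$, this profile has $b_{\eta_1}(t)=b_\eta(at)/(a\eta(a))$. Changing variables in $Q$ and using $\eta(a)\le a\omega_1/\omega$,
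$$K(\omega_1)^4\le\frac{\eta(a)^2}a\,Q(1/b_\eta)\le a\,\frac{\omega_1^2}{\omega^2}\,Q(1/b_\eta).$$
Since $a=(\omega-1)/(\omega_1-1)$, this is the claimed monotonicity. The limit is positive because $K\ge1$, by theorem 3.1.

For finiteness, put $y:=1+t/\varepsilon$, $f(y):=2y-y^{2/3}$ and $\eta:=f(y)/f(\omega/\varepsilon)$. With $x:=y^{-1/3}\le1$, direct calculation gives
$$b_\eta=\frac\varepsilon{f(\omega/\varepsilon)}\Big(\frac15+y^2\,\frac{4x-3x^2}{30-10x}\Big)\ge\frac{\varepsilon^2y^{5/3}}{60\,\omega}.$$
Since $\rho\le2\varepsilon y$, both terms of $Q(1/b_\eta)$ are at most a constant times $\omega^2\varepsilon^{-1}\int_1^\infty y^{-4/3}dy$. ∎

*Proof of theorem 3.2(iii).* For $\omega>2$, let $u$ solve
$$u'=-1+(1-t)/u,\qquad u(0)=\sqrt\varepsilon.$$
It stays positive on $[0,1]$, since $u'\ge-1$. Every profile satisfies $\eta^2/\eta'\ge2u\eta-u^2\eta'$, with equality when $\eta'=\eta/u$. Hence
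$$\int_0^1b_\eta=\varepsilon\eta(0)+\int_0^1\Big(2(1-t)\eta-\frac{\eta^2}{\eta'}\Big)\le u(0)^2\eta(0)+\int_0^1(u^2\eta)'=u(1)^2.$$
For admissible $\eta$, two applications of Cauchy–Schwarz give
$$\textstyle Q(1)\,Q(1/b_\eta)\ge\big(\int q/b_\eta\big)^2\ge\big(\int\sqrt q\big)^4\big/\big(\int b_\eta\big)^2.$$
Therefore
$$K(\omega)\ge\frac{\int_0^1\sqrt q}{Q(1)^{1/4}\,u(1)}.\tag{6.6}$$
As $\omega\to\infty$, we have $q=Q(1)(1+e)$, with $\int e=0$ and $e=O(1/\omega)$. So the right side of (6.6) is $Q(1)^{1/4}u(1)^{-1}(1+O(\omega^{-2}))$.

For a matching upper bound, take the profile with $\eta'=\eta/u$. It has $\int b_\eta=u(1)^2$ and $b_\eta'=\eta(1-u')=O(1)$. So $b_\eta=u(1)^2(1+e_1)$, with $\int e_1=0$ and $e_1=O(1/\omega)$. Since $\int qe_1=Q(1)\,O(\omega^{-2})$, we get $Q(1/b_\eta)=Q(1)u(1)^{-4}(1+O(\omega^{-2}))$. Together,
$$\frac K{K_0}=\frac{r-1}{u(1)}\,\big(1+O(\omega^{-2})\big).$$

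Finally, the differential equation gives $u=r-t+O(1/r)$. Substituting this back,
$$u(1)=\sqrt{r^2-1}-1+\int_0^1(1-t)\Big(\frac1r+\frac t{r^2}\Big)dt+O(r^{-3})=r-1+\frac1{6r^2}+O(r^{-3}).\qquad∎$$

### 6.6. The finite-sample order

*Proof of proposition 5.1.* Put $d:=S-N+1$ and $M=RAR^T$. The symbol $\lesssim$ hides universal constants. Label row and column $k$ by $j=S-N+k\in[d,S]$. Let $R_{(j)}$ be the trailing principal block of $R$ starting at label $j$. It has the singular value law of an $(S-j+1)\times S$ standard Gaussian matrix.

*Upper bound.* By [8, proposition A.3], or a Chernoff bound when there is one row,
$$\mathbb P\big\{\|R_{(j)}^{-1}\|\ge te\sqrt S/j\big\}\le t^{-j}\qquad(t\ge1).$$
Take $t=4$. With probability at least $2/3$, none of these events occurs.

Write $A^{-1}=\operatorname{Diag}(j^{5/3})$ as a positive combination of projections onto trailing coordinates. The trailing rows of $R^{-1}$ are those of $R_{(j)}^{-1}$, padded with zeros. So on the event above,
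$$\|M^{-1}\|\le d^{5/3}\|R_{(d)}^{-1}\|^2+\sum_{j>d}\tfrac53j^{2/3}\|R_{(j)}^{-1}\|^2\lesssim Sd^{-1/3}.$$

The squared norm of column $j$ is $\chi^2$ with at most $2j$ degrees of freedom. Expanding as in lemma 4.2,
$$\mathbb E\operatorname{tr}M^2\lesssim\sum_jj^{-4/3}+\sum_{i<j}i^{-2/3}j^{-5/3}\lesssim\sum_{j=d}^Sj^{-4/3}\lesssim d^{-1/3}N/S.$$
By Markov's inequality, $\kappa_A^4\lesssim NS/d$ with probability at least $1/3$. This bounds $\mathbb E\{1/\kappa_A\}$ from below as required.

*Lower bound.* If $d>N/8$, the bound $\kappa\ge N^{1/4}$ suffices. Otherwise put $m:=4d\le N/2$. Write an arbitrary $A$ as $VV^T$, with $V$ upper triangular, and split after the first $m$ coordinates:
$$R=\begin{pmatrix}R_1&Z\\0&R_2\end{pmatrix},\qquad V=\begin{pmatrix}V_1&V_{12}\\0&V_2\end{pmatrix}.$$
Let $M_1:=R_1V_1V_1^TR_1^T$. Then $\|M\|_F=\|RV\|_{S^4}^2\ge\|M_1\|_F$. The off-diagonal block of $(RV)^{-1}$ is
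$$-(R_1V_1)^{-1}(Z+R_1V_{12}V_2^{-1})R_2^{-1}.$$

Condition on $R_1$ and $R_2$, and apply this block to a unit vector on which $R_2^{-1}$ attains its norm. This gives
$$\|M^{-1}\|\ge\|R_2^{-1}\|^2\,(\xi+\nu)^TM_1^{-1}(\xi+\nu),$$
with $\xi\sim\mathcal N(0,I_m)$ and $\nu$ fixed. Anderson's inequality [1] says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. With Cauchy–Schwarz, it yields
$$\mathbb E_\xi\frac1{(\xi+\nu)^TM_1^{-1}(\xi+\nu)}\le\mathbb E_\xi\frac{\xi^TM_1\xi}{|\xi|^4}=\frac{\operatorname{tr}M_1}{m(m-2)}\le\frac{\|M_1\|_F}{\sqrt m\,(m-2)}.$$

Now $R_2=R_{(j)}$ with $j=5d$. By block inversion and Hotelling's $T^2$ law, the first row of $R_2^{-1}$ has squared norm distributed as $(1+\chi^2_{S-j}/\chi^2_{j+1})/\chi^2_j$, with independent $\chi^2$ variables. Hence $\mathbb E\|R_2^{-1}\|^{-2}\le j(j+1)/(S+1)$.

Since $\kappa_A^2=\|M\|_F\|M^{-1}\|$, these bounds combine to give
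$$\mathbb E\kappa_A^{-2}\lesssim\sqrt d/S\le\sqrt{d/(NS)}$$
for every $A$. Jensen's inequality and lemma 4.1 complete the proof. ∎
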